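\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\mms}{\mathrm{MMS}^{\ell\text{-out-of-}d}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\title{Ordinal Maximin Share Approximation\\ from Rankings of Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell$-out-of-$d$ maximin share (MMS) is a fairness benchmark for indivisible goods that depends only on how an agent ranks \emph{bundles}. We ask for which $d$ it can be guaranteed to $n$ agents with additive valuations when only their rankings of the \emph{individual goods} are known. For every $n\ge2$ and $\ell\ge1$, we prove that the smallest $d$ that works for any number of goods is the floor or the ceiling of $(\ell+\sigma_\ell)n$, where $\sigma_\ell$ is the root of an explicit equation. For each fixed $\ell$, it is the nearest integer for a set of $n$ of density one. For $\ell=1$ the coefficient of $n$ is $1+\frac{1}{3-\ln4}\approx1.6197$, whereas round robin needs $d=2n-1$. The ceiling is attained by a picking sequence that can be computed in polynomial time. The lower bound applies to every algorithm that sees only the rankings.
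\end{abstract}

\section{Introduction}

When indivisible goods are divided among $n$ agents, a standard benchmark is the maximin share (MMS) of Budish (2011). In its general form, an agent splits the goods into $d$ bundles and keeps the $\ell$ worst. The most she can secure in this way is her \emph{$\ell$-out-of-$d$ MMS}. The $1$-out-of-$n$ MMS cannot always be given to everyone (Kurokawa, Procaccia, \& Wang, 2018). One therefore either takes a fraction of it, which is a \emph{multiplicative} approximation, or increases $d$, which is an \emph{ordinal} approximation.

Hosseini, Searns, and Segal-Halevi (2022) argue for ordinal approximations on grounds of robustness: a fair allocation stays fair under any change of values that preserves the ranking of bundles. They prove that $\ell$-out-of-$\floor{(\ell+\frac12)n}$ MMS allocations exist for all additive valuations.

A ranking of all bundles, however, still carries a lot of cardinal information. Suppose Alice values five goods at $9,8,5,2,1$. Her $1$-out-of-$3$ MMS is $8$, so her second good is enough for her. If the values are $9,8,5,4,3$, then her MMS is $9$ and that good is no longer enough. She lists the goods in the same order in both cases, and in a draft or a course-registration form this list may be all that she reports.

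Hosseini et al.\ (2022, Section 2.3) mention rankings of goods as a stronger form of robustness. For multiplicative approximations it is costly: the best attainable fraction is $\Theta(1/\log n)$ (Amanatidis, Birmpas, \& Markakis, 2016; Halpern \& Shah, 2021). To our knowledge, its cost for ordinal approximations has not been studied. The only bound we know of is $d=2n-1$ for $\ell=1$, which round robin attains. This leads to the following question.

\begin{quote}
\emph{If agents report only their rankings of the goods, what is the smallest $d$ for which the $\ell$-out-of-$d$ MMS can be guaranteed? In particular, is $(\ell+\frac12)n$ still attainable?}
\end{quote}

\subsection{Our Contributions}

Let $d^*(n,\ell)$ be this smallest $d$, for $n\ge2$ agents with additive valuations and an arbitrary number of goods. Let $\sigma_\ell$ be the unique solution $s\in(\frac12,1)$ of
\begin{equation}\label{eq:sigma}
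\frac{1-s}{\gamma}+\ell\ln\gamma-\ln s=1,
\qquad\text{where }\gamma=1+\frac{2s-1}{\ell}.
\end{equation}
We prove that, for all $n\ge2$ and $\ell\ge1$,
\[
\floor{(\ell+\sigma_\ell)n}\ \le\ d^*(n,\ell)\ \le\ \ceil{(\ell+\sigma_\ell)n}.
\]
Here $\sigma_1=1/(3-\ln4)$, and $\sigma_\ell=1-(1+o(1))/\sqrt\ell$ as $\ell\to\infty$. Some rounded values are:
\begin{center}
\begin{tabular}{c|cccccc}
$\ell$ & 1 & 2 & 3 & 5 & 10 & 100\\\hline
$\sigma_\ell$ & 0.620 & 0.666 & 0.696 & 0.734 & 0.785 & 0.912
\end{tabular}
\end{center}

In \textbf{Section \ref{sec:upper}}, we prove the upper bound by a picking sequence that depends only on $n$ and $\ell$ (Theorem \ref{thm:upper}).

In \textbf{Section \ref{sec:lower}}, we prove the lower bound, which holds even for agents with a common ranking (Theorem \ref{thm:lower}). Since $\sigma_\ell>\frac12$, the $(\ell+\frac12)n$ guarantee cannot be obtained from rankings when $n$ is large. It also follows that round robin is exactly optimal when $\ell\ge n^2$.

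In \textbf{Section \ref{sec:nearest}}, we decide between the floor and the ceiling for almost all $n$. For each fixed $\ell$, $d^*(n,\ell)$ is the integer nearest to $(\ell+\sigma_\ell)n$ for a set of $n$ of density one (Theorem \ref{thm:nearest}).

The case $\ell=1$ can also be read as a statement about the full MMS. In a large population, the largest prescribed group whose members can all be guaranteed their full MMS from rankings is a fraction $1/(1+\sigma_1)\approx0.617$ of the agents.

\subsection{Techniques}

\paragraph{Delaying a Pick.}
The usual analysis of a picking sequence compares an agent's bundle with the total value of the goods. It requires every agent to make $\ell+1$ picks in the first $d+1$ turns, so it cannot go below $d=(\ell+1)n-1$. We show that all of an agent's later picks can be delayed by $u$ turns, provided that her first $\ell$ picks come $u$ turns earlier. The proof replaces values by weights, as is common in bin packing (Johnson, 1973).

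\paragraph{Deadlines.}
Each agent gets a delay and a period, which determine deadlines for her picks. Halpern and Shah (2021) also construct a picking sequence from deadlines, and Feige and Huang (2023) use agent-specific periods for chores. Equation \eqref{eq:sigma} says that the agents' picking rates add up to one. The delays could still make too many deadlines fall close together. We exclude this by a convexity argument.

\paragraph{Prices.}
For the lower bound, we first show that the trade-off between delay and period is necessary. We then put prices on the first $(\ell+1)n$ turns, such that each agent's picking rate is at least the price of her early turns.

\section{Related Work}

\subsection{Ordinal MMS Approximations}

The $\ell$-out-of-$d$ MMS is due to Babaioff, Nisan, and Talgam-Cohen (2021). For $\ell=1$ and known additive valuations, the sufficient number of bundles went from $2n-2$ (Aigner-Horev \& Segal-Halevi, 2022) to $\ceil{3n/2}$ (Hosseini \& Searns, 2021), $\floor{3n/2}$ (Hosseini et al., 2022), and $4\ceil{n/3}$ (Akrami, Garg, Sharma, \& Taki, 2024). Recently, Ezra and Garbuz (2026) obtained $n+O(\sqrt{n\log n})$, and Feige and Grinberg (2026) obtained $n+O(\log^2n)$. Together with these results, our theorems show that knowing only the rankings increases the optimal $d$ by a factor that tends to exactly $1+\sigma_1$.

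\subsection{Fairness from Rankings of Goods}

Aziz, Gaspers, Mackenzie, and Walsh (2015) study allocations that are proportional or envy-free for all valuations consistent with the rankings. Amanatidis et al.\ (2016) show that rankings cannot guarantee more than $1/H_n$ of the MMS, where $H_n$ is the harmonic number. Their argument uses a few large goods and many small ones, and our Lemma \ref{lem:necessary} extends it with goods of half value. Halpern and Shah (2021) attain $1/(2H_n)$, and Babaioff, Feige, and Manaker Morag (2026) attain the same order by a mechanism that is truthful in expectation. For chores, rankings suffice for constant multiplicative approximations (Aziz, Li, \& Wu, 2020; Feige \& Huang, 2023).

The closest earlier guarantee to ours is due to Segal-Halevi and Suksompong (2019, Lemmas 2.3 and 2.7). They prove that a complete allocation that is envy-free up to one good, such as the outcome of round robin, gives every additive agent her $1$-out-of-$(2n-1)$ MMS.

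\section{Preliminaries}

\subsection{Agents, Goods and Rankings}

There are $n\ge2$ agents and a set $M$ of $m$ goods. Each agent $i\in[n]=\{1,\dots,n\}$ has an additive valuation $v_i$ with non-negative values. For integers $d\ge\ell\ge1$, let $\mms(v)$ be the maximum, over all partitions of $M$ into $d$ possibly empty bundles, of the total value of the $\ell$ least valuable bundles. An allocation $(A_1,\dots,A_n)$ is an \emph{$\ell$-out-of-$d$ MMS allocation} if $v_i(A_i)\ge\mms(v_i)$ for all $i$. We write $a^+=\max(a,0)$.

A valuation is \emph{consistent} with a strict ranking of $M$ if no good is worth less than a good ranked below it.

\begin{definition}[Ranking-based guarantee]
A \emph{ranking-based algorithm} maps the agents' rankings to an allocation. It \emph{guarantees} the $\ell$-out-of-$d$ MMS if, for every $m$ and all rankings, its output is an $\ell$-out-of-$d$ MMS allocation under all consistent valuations. The smallest $d$ for which such an algorithm exists is $d^*(n,\ell)$.
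\end{definition}

\subsection{Picking Sequences}

A \emph{picking sequence} assigns each turn $1,2,\dots$ to an agent. In her turn, the agent takes her highest-ranked remaining good, if there is one. This is a ranking-based algorithm.

For a fixed agent, let $v(p)$ be the value of her $p$-th best good, with $v(p)=0$ for $p>m$. We call such a non-increasing $v$ an \emph{ordered valuation}. The good that she takes in turn $p$ is worth at least $v(p)$. So if her set of turns is $S$, she receives at least $v(S)=\sum_{p\in S}v(p)$ (cf.\ Bouveret \& Lema\^itre, 2016).

For $S=\{p_1<p_2<\cdots\}$, we denote by $q_j=p_j-1$ the number of turns that precede the $j$-th pick.

\subsection{The Constant $\sigma_\ell$}

For a parameter $s\in[\frac12,1]$, put
\[
\delta=1-s,\qquad \gamma=1+\frac{s-\delta}{\ell},\qquad\text{so that }1\le\gamma\le2s.
\]
For $x\in[0,1]$, define the \emph{delay} $U(x)=(\delta-x)^+$. Let $z(x)=s-x-U(x)$, and define the \emph{period}
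\[
T(x)=1+\min\Big(z(x),\frac{z(x)}{\ell}\Big)=
\begin{cases}
\gamma & 0\le x\le\delta,\\
1+(s-x)/\ell & \delta\le x\le s,\\
1+s-x & s\le x\le1.
\end{cases}
\]
Both $U$ and $T$ are non-increasing, and $s\le T\le\gamma$. In units of $n$ turns, they will be the delay and the period of the agent whose first pick is at time $x$. The total picking rate is
\[
\Phi(s)=\int_0^1\frac{dx}{T(x)}=\frac\delta\gamma+\ell\ln\gamma-\ln s.
\]

\begin{lemma}\label{lem:sigma}
$\Phi$ is strictly decreasing, and $\Phi(s)=1$ has a unique solution $\sigma_\ell\in(\frac12,1)$. It satisfies $\sigma_\ell\ge\sigma_1=1/(3-\ln4)>e^{-1/2}$. Moreover, $(1-\sigma_\ell)\sqrt\ell$ is at most $1$ and tends to $1$ as $\ell\to\infty$.
\end{lemma}

\begin{proof}
Since $z(x)=\min(s-x,2s-1)$, the period $T(x)$ is strictly increasing in $s$. Also $\Phi(\frac12)=\frac12+\ln2>1$ and $\Phi(1)=\ell\ln(1+1/\ell)<1$. This proves the first claim.

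The period is non-increasing in $\ell$, so $\sigma_\ell\ge\sigma_1$. For $\ell=1$ the equation reads $(1-s)/(2s)+\ln2=1$. Hence $\sigma_1=1/(3-\ln4)>0.619$, while $e^{-1/2}<0.607$.

At $s=\sigma_\ell$ we have $\int_s^1(1-T)/T=\int_0^s(T-1)/T$. Without the denominators, these integrals equal $\delta^2/2$ and $(1-2\delta)/(2\ell)$. As $T\le1$ in the first and $T\ge1$ in the second, $\delta^2\le1/\ell$. Thus $T\to1$ uniformly as $\ell\to\infty$, and so $\delta^2\ell\to1$.
\end{proof}

\section{Ordinal Approximation by a Picking Sequence}\label{sec:upper}

This section is devoted to the upper bound.

\begin{theorem}\label{thm:upper}
For all $n\ge2$ and $\ell\ge1$, there is a picking sequence that guarantees the $\ell$-out-of-$\ceil{(\ell+\sigma_\ell)n}$ MMS to $n$ agents with additive valuations. Given $d=\ceil{(\ell+\sigma_\ell)n}$, its first $m$ turns can be computed in polynomial time.
\end{theorem}

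We first describe sets of turns that satisfy one agent. We then show that $n$ such sets fit into one sequence.

\subsection{Sufficient Turns for a Single Agent}

\begin{lemma}\label{lem:sufficient}
Let $\tau\ge1$ and $u\ge0$ be real numbers. Let $S$ be an infinite set of turns with
\begin{equation}\label{eq:deadlines}
q_j\le
\begin{cases}
d+(j-\ell-1)\tau-u & \text{for } j\le\ell,\\
d+(j-\ell-1)\tau+u & \text{for } j>\ell.
\end{cases}
\end{equation}
Then $v(S)\ge\mms(v)$ for every ordered valuation $v$.
\end{lemma}

\begin{proof}
Let $\mu=\mms(v)$, which we may assume is positive. Let $P_1,\dots,P_d$ be a partition attaining it. Scale $v$ so that the $\ell$-th least valuable bundle is worth $1$. Then
\begin{equation}\label{eq:deficit}
\sum_{k=1}^d(1-v(P_k))^+=\ell-\mu\ge0.
\end{equation}
If $v(p_\ell)\ge1$, then $v(S)\ge\ell\ge\mu$. Otherwise, let $\beta=\min(\frac12,1-v(p_\ell))>0$ and $J=[0,\beta]\cup[1-\beta,1]$. Writing $|\cdot|$ for length, define
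\[
\psi(a)=\frac{|[0,a]\cap J|}{2\beta}\in[0,1].
\]
The \emph{weight} of turn $p$ is $w(p)=\psi(v(p))$. Let $W=\sum_pw(p)$. We bound $W$ from both sides.

\paragraph{Lower bound on $W$.}
The function $\psi$ is subadditive. Indeed, take an interval of length $b$. If it meets at most one of the two parts of $J$, its intersection with $J$ has length at most $\min(b,\beta)$. If it meets both, it contains the gap between them, so the length is at most $\min(b,1)-(1-2\beta)$. Both quantities are at most $|[0,b]\cap J|$.

Also $1-\psi(a)\le(1-a)^+/(2\beta)$ for all $a\ge0$. By \eqref{eq:deficit},
\begin{equation}\label{eq:Wlow}
W\ge\sum_{k=1}^d\psi(v(P_k))\ge d-\frac{\ell-\mu}{2\beta}.
\end{equation}

\paragraph{Upper bound on $W$.}
For $t\in[0,1)$, let $k(t)$ be the number of turns in $S$ of weight above $t$. Weights are non-increasing, so at most $q_{k(t)+1}$ turns in total have weight above $t$. We have $k(t)\ge\ell$ exactly when $t<w(p_\ell)$, and $w(p_\ell)\le\psi(1-\beta)=\frac12$. Since $\int_0^1k(t)\,dt=w(S)$, \eqref{eq:deadlines} gives
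\begin{equation}\label{eq:Whigh}
W\le\int_0^1q_{k(t)+1}\,dt\le d+(w(S)-\ell)\tau+(2w(p_\ell)-1)u\le d-(\ell-w(S))\tau.
\end{equation}

\paragraph{From weights to values.}
For $j>\ell$ we have $w(p_j)\le v(p_j)/(2\beta)$. For $j\le\ell$ we have $1-w(p_j)=(1-v(p_j))^+/(2\beta)$, because either $J=[0,1]$ or $v(p_j)\ge1-\beta$. Summing over $j$ gives
\[
\ell-w(S)\ge\frac{\ell-v(S)}{2\beta}.
\]
With \eqref{eq:Wlow} and \eqref{eq:Whigh}, this yields $\ell-v(S)\le(\ell-\mu)/\tau\le\ell-\mu$.
\end{proof}

\subsection{Constructing the Sequence}

The construction has an offset parameter $\kappa$. Theorem \ref{thm:upper} uses only $\kappa=0$.

\begin{algo}[Picking by deadlines]\label{alg:main}
The input is $n$, $\ell$, $d$ and $\kappa\in[0,1)$ such that $s=(d+\kappa)/n-\ell$ lies in $(\frac12,1]$.
\begin{enumerate}
\item For each agent $i$, let $x_i=(i-1+\kappa)/n$, $u_i=nU(x_i)$ and $\tau_i=nT(x_i)$.
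\item Start with $\ell$ rounds of round robin in the order $1,\dots,n$.
\item Give agent $i$ the \emph{deadlines} $d+u_i+k\tau_i$, for $k=0,1,2,\dots$
\item Go through all deadlines in increasing order, breaking ties arbitrarily. For each deadline, give the next turn to its owner.
\end{enumerate}
\end{algo}

For $y\ge0$, let
\[
c(x,y)=\#\{k\ge0: U(x)+kT(x)\le y\},\qquad Q(y)=\sum_{i=1}^nc(x_i,y).
\]
Thus $Q(y)$ counts the deadlines that are at most $d+ny$. Note that $c(x,y)$ is non-decreasing in $x$.

\begin{lemma}\label{lem:count}
Algorithm \ref{alg:main} guarantees the $\ell$-out-of-$d$ MMS whenever
\begin{equation}\label{eq:count}
Q(y)\le n(s+y)+1-\kappa\qquad\text{for all }y\ge0.
\end{equation}
\end{lemma}

\begin{proof}
We check \eqref{eq:deadlines} for agent $i$, with $u=u_i$ and $\tau=\tau_i\ge ns\ge1$. Recall that $d=n(\ell+s)-\kappa$.

For $j\le\ell$ we have $q_j=n(j-1+x_i)-\kappa$. With $k=\ell+1-j\in[\ell]$, the required inequality becomes $k(T(x_i)-1)\le z(x_i)$. It holds because $T-1=z/\ell$ when $z\ge0$, and $T-1=z$ when $z<0$.

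For $j>\ell$, the right-hand side of \eqref{eq:deadlines} is the deadline for which the turn is given. Write it as $d+ny$. At most $\ell n+Q(y)-1$ turns precede this turn, and by \eqref{eq:count} this is at most $d+ny$.
\end{proof}

\begin{example}[\textbf{Four agents}]
Let $n=4$, $\ell=1$, $d=6$ and $\kappa=\frac12$. The delays are $1,0,0,0$ and the periods are $5,5,4,3$. If ties favor the higher index, the sequence begins
\[
1\,2\,3\,4\ \mid\ 4\,3\,2\,1\,4\,3\,2\,4\,1\,3\,4\,2\,1\cdots
\]
For an integer $t\ge0$, the number of deadlines up to $6+t$ is
\[
4+\floor{(t-1)/5}+\floor{t/5}+\floor{t/4}+\floor{t/3}<t+4.
\]
So it is at most $t+3$, which is \eqref{eq:count}. Every agent therefore gets her $1$-out-of-$6$ MMS. Theorem \ref{thm:lower} below shows that $d^*(4,1)=6$. $\blacksquare$
\end{example}

\subsection{Main Idea: Bounding the Demand for Turns}

Define the \emph{demand} $D(y)=\int_0^1c(x,y)\,dx$. It is the continuous counterpart of $Q(y)/n$. The condition $\Phi(s)\le1$ bounds its long-run growth rate. The next lemma shows that this condition is enough at every finite time too.

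\begin{lemma}\label{lem:demand}
Let $s\in[\sigma_\ell,1]$. Then $D(y)\le s+y$ for all $y\ge0$, and the inequality is strict for $y\ge s$.
\end{lemma}

\begin{proof}
If $y<s$, only $k=0$ is counted in $c(x,y)$, so $D(y)=s+\min(y,\delta)$.

Let $y\ge s$. Write $\theta_0=y/\gamma=k+\alpha$, with $k$ an integer and $\alpha\in[0,1)$. For $x\le\delta$,
\begin{equation}\label{eq:delayed}
c(x,y)=k+\mathbf 1[\delta-x\le\alpha\gamma].
\end{equation}
For the other values of $x$, define
\[
H(\theta)=|\{x\in[\delta,1]:\theta\,T(x)\le y\}|,\qquad \theta\ge0.
\]
Then $\int_\delta^1c(x,y)\,dx=\sum_{j\ge0}H(j)$, and $H=s$ on $[0,\theta_0]$. Putting $r=\min(\alpha\gamma,\delta)-\alpha$, we obtain
\[
D(y)=s+\theta_0+r+\sum_{j>k}H(j).
\]
On the other hand,
\[
\int_{\theta_0}^\infty H=\int_\delta^1\frac{y}{T(x)}\,dx-s\theta_0=y\,\Phi(s)-\theta_0\le y-\theta_0.
\]
So it suffices to prove
\begin{equation}\label{eq:goal}
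r+\sum_{j>k}H(j)<\int_{\theta_0}^\infty H.
\end{equation}

We have $H(\theta)=F(y/\theta)$, where $F(t)=|\{x\in[\delta,1]:T(x)\le t\}|$. The function $F$ is continuous, with slope $0$ on $[0,s]$, slope $1$ on $[s,1]$, and slope $\ell$ on $[1,\gamma]$. It is thus convex and non-decreasing on $[0,\gamma]$, and so $H$ is convex on $[\theta_0,\infty)$. Consequently,
\begin{equation}\label{eq:midpoint}
H(j)\le\int_{j-1/2}^{j+1/2}H\qquad\text{whenever }j-\tfrac12\ge\theta_0.
\end{equation}
Recall that $\delta<\frac12<s$. There are three cases, according to $\alpha$.

\paragraph{Case \#1: $\alpha>\frac12$.}
Here $r=\delta-\alpha$. The interval of length $2(1-\alpha)$ centered at $k+1$ lies in $[\theta_0,k+\frac32]$. By convexity, $2(1-\alpha)H(k+1)\le\int_{\theta_0}^{k+3/2}H$. Using $H(k+1)\le s$, and \eqref{eq:midpoint} for $j\ge k+2$, we get
\[
r+\sum_{j>k}H(j)-\int_{\theta_0}^\infty H\le\delta-\alpha+(2\alpha-1)s=-(1-\alpha)(s-\delta)<0.
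\]

\paragraph{Case \#2: $\delta<\alpha\le\frac12$.}
Here $r=\delta-\alpha<0$, and \eqref{eq:midpoint} applies to every $j>k$. This gives \eqref{eq:goal}.

\paragraph{Case \#3: $\alpha\le\delta$.}
Now $r\ge0$. Again \eqref{eq:midpoint} applies to every $j>k$, so it suffices to show that $\int_{\theta_0}^{k+1/2}H>r$.

Let $t=\min(\alpha\gamma,\delta)$. From $r=t-\alpha$, $\alpha\ge t/\gamma$, $t\le\delta$ and $\gamma\le2s$, we get
\begin{equation}\label{eq:r}
\ell\gamma r\le\ell(\gamma-1)\delta=\delta(s-\delta),
\qquad
\alpha+2r\le\delta\Big(2-\frac1{2s}\Big)<\frac12.
\end{equation}
The last inequality is equivalent to $4s\delta<1$.

We have $k\ge1$, since otherwise $y=\alpha\gamma\le2s\delta<s$. The slopes of $F$ are at most $\ell$, and $F(\gamma)=s$. Hence, for $\theta\ge\theta_0\ge1$,
\[
H(\theta)\ge s-\ell(\gamma-y/\theta)=s-\ell\gamma\,\frac{\theta-\theta_0}{\theta}\ge s-\ell\gamma(\theta-\theta_0).
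\]
By \eqref{eq:r} and $2\delta<1$,
\[
\int_{\theta_0}^{\theta_0+2r}H\ge r(2s-2\ell\gamma r)\ge r\big(2s-(s-\delta)\big)=r.
\]
Finally, $\theta_0+2r<k+\frac12$ and $H(\theta_0+2r)\ge s-2\delta(s-\delta)>0$. As $H$ is continuous, its integral over $[\theta_0,k+\frac12]$ is strictly larger than $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Run Algorithm \ref{alg:main} with $d=\ceil{(\ell+\sigma_\ell)n}$ and $\kappa=0$, so that $s\in[\sigma_\ell,1]$. Then $Q(y)/n$ is a left Riemann sum of the non-decreasing function $c(\cdot,y)$. By Lemma \ref{lem:demand}, $Q(y)\le nD(y)\le n(s+y)$, and Lemma \ref{lem:count} applies. The deadlines form $n$ arithmetic progressions of integer multiples of $1/\ell$, which can be merged in polynomial time.
\end{proof}

\section{Limits of Ranking-based Algorithms}\label{sec:lower}

We now show that no ranking-based algorithm improves on Theorem \ref{thm:upper} by more than the rounding.

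\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $1\le\ell\le d<\floor{(\ell+\sigma_\ell)n}$. Suppose that all agents have the same ranking of $m$ goods, where $m$ is sufficiently large in terms of $n$ and $\ell$. Then every allocation fails to be an $\ell$-out-of-$d$ MMS allocation for some consistent additive valuations. Hence $d^*(n,\ell)\ge\floor{(\ell+\sigma_\ell)n}$.
\end{theorem}

The statement covers every allocation, so it also applies to randomized algorithms whose guarantee must hold in every outcome. Throughout this section we identify the goods with their positions in the common ranking.

\subsection{Necessary Turns for a Single Agent}

The first step is a converse to Lemma \ref{lem:sufficient}.

\begin{lemma}\label{lem:necessary}
Let $m>3d$. Suppose that $S\subseteq[m]$ satisfies $v(S)\ge\mms(v)$ for every ordered valuation $v$ on $[m]$. Then $|S|>\ell$. Moreover, with $u=(q_{\ell+1}-d)^+$ and $\tau=(m-3d)/|S|$,
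\[
q_j+u+(\ell+1-j)\tau\le d\qquad\text{for all }j\in[\ell].
\]
\end{lemma}

\begin{proof}
In the valuations below, goods that are not mentioned are worth $0$. Giving value $1$ to the first $d$ goods shows that $q_\ell<d$. Giving value $1$ to the first $2d$ goods shows that $S$ contains at least $2\ell$ of them. So $|S|>\ell$ and $q_{\ell+1}<2d$.

Fix $j\in[\ell]$ and let $a=d-u-q_j$. If $a\ge1$, let $K=\ceil{(m-3d)/a}$, so that $aK\le m-2d$. We will show that $a\ge1$ and $\ell+1-j\le|S|/K$. Since $|S|/K\le a/\tau$, this proves the lemma.

\paragraph{Case \#1: $u=0$.}
Then $a\ge1$. Give value $1$ to the first $q_j$ goods and value $1/K$ to the next $aK$ goods. They form $d$ bundles of value $1$. Hence $\ell\le v(S)\le j-1+|S|/K$.

\paragraph{Case \#2: $u>0$.}
Give value $1$ to the first $q_j$ goods and value $\frac12$ to the goods $q_j+1,\dots,d+u$. Since $d+u=q_{\ell+1}$, these goods contribute $j-1+(\ell+1-j)/2<\ell$ to $v(S)$. If $a\le0$, there are at least $2(d-q_j)$ goods of value $\frac12$. The MMS is then at least $\ell$, a contradiction.

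So $a\ge1$, and there are $2u+a$ goods of value $\frac12$. Give value $1/(2K)$ to the next $aK$ goods. Now there are $d$ bundles of value $1$: $q_j$ single goods, $u$ pairs of halves, and $a$ bundles made of one half and $K$ small goods. Hence
\[
\ell\le v(S)\le j-1+\frac{\ell+1-j}{2}+\frac{|S|}{2K},
\]
which gives $\ell+1-j\le|S|/K$.
\end{proof}

\subsection{Pricing the Turns}

From now on, $s=\sigma=\sigma_\ell$, with the corresponding $\delta$, $\gamma$, $U$ and $T$. Let $\Delta=\ell+\sigma$, and let $h(t)=\ell/(\Delta-t)$ for $t<\Delta$. The function $h$ is increasing and convex, with $h(\delta)=1/\gamma$ and $h(\sigma)=1$. Put $\lambda=h'(\delta)=1/(\ell\gamma^2)\in(0,1]$.

Define three continuous non-decreasing \emph{price functions} on $[0,\infty)$:
\[
\pi_1(t)=
\begin{cases}
h(\delta)+\lambda(t-\delta) & t\le\delta,\\
h(t) & \delta\le t\le\sigma,\\
1 & t\ge\sigma,
\end{cases}
\]
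\[
\pi_2(t)=\int_\sigma^1\mathbf 1[t\ge\Delta-y]\,\frac{dy}{y^2},
\qquad
\pi_3(t)=\lambda(t-\Delta)^+.
\]
The first will be charged for an agent's first good, the second for each of her first $\ell$ goods, and the third for each of her first $\ell+1$ goods. Their integrals are
\begin{align*}
\int_0^1\pi_1&=\frac\delta\gamma-\frac{\lambda\delta^2}2+\ell\ln\gamma+\delta,\\
\int_0^\ell\pi_2&=\int_\sigma^1\frac{y-\sigma}{y^2}\,dy=-\ln\sigma-\delta,\\
\int_0^{\ell+1}\pi_3&=\frac{\lambda\delta^2}2.
\end{align*}
Therefore
\begin{equation}\label{eq:total}
\int_0^1\pi_1+\int_0^\ell\pi_2+\int_0^{\ell+1}\pi_3=\Phi(\sigma)=1.
\end{equation}

\begin{lemma}\label{lem:price}
Let $t_1,\dots,t_\ell\ge0$, $u\ge0$ and $\tau>0$ satisfy $t_j+u+(\ell+1-j)\tau\le\Delta$ for all $j\in[\ell]$. Then
\[
\frac1\tau\ge\pi_1(t_1)+\sum_{j=1}^\ell\pi_2(t_j)+\lambda u.
\]
\end{lemma}

\begin{proof}
If $t_j\ge\Delta-y$, then $u+(\ell+1-j)\tau\le y$. Hence
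\[
\sum_{j=1}^\ell\pi_2(t_j)\le I:=\int_\sigma^1\#\{k\ge1:u+k\tau\le y\}\,\frac{dy}{y^2}.
\]

\paragraph{Case \#1: $u+\tau\ge1$.}
Then $I=0$. The hypothesis for $j=1$ gives $1/\tau\ge h(t_1+u)$. If $t_1\le\delta$, the tangent to $h$ at $\delta$ shows that $h(t_1+u)\ge\pi_1(t_1)+\lambda u$. If $t_1>\delta$, convexity gives $h(t_1+u)\ge h(t_1)+\lambda u\ge\pi_1(t_1)+\lambda u$.

In the other two cases we show that $1/\tau-I\ge1+u$. This suffices, because $\pi_1\le1$ and $\lambda\le1$.

\paragraph{Case \#2: $u+\tau<1$ and $\tau\ge\frac12$.}
Only $k=1$ contributes to $I$, so $I\le1/(u+\tau)-1$. Thus
\[
\frac1\tau-I\ge1+\frac{u}{\tau(u+\tau)}\ge1+u.
\]

\paragraph{Case \#3: $u+\tau<1$ and $\tau<\frac12$.}
For $y\le1$, the count in $I$ is at most $(y-u)^+/\tau\le y(1-u)/\tau$. By Lemma \ref{lem:sigma}, $\ln(1/\sigma)<\frac12$, so $I\le(1-u)/(2\tau)$. Thus $1/\tau-I\ge(1+u)/(2\tau)\ge1+u$.
\end{proof}

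\subsection{Adding Up the Prices}

For $\kappa\ge0$, define
\[
R_n(\kappa)=\frac1n\left[\sum_{k=0}^{n-1}\pi_1\Big(\frac{k+\kappa}n\Big)+\sum_{k=0}^{\ell n-1}\pi_2\Big(\frac{k+\kappa}n\Big)+\sum_{k=0}^{(\ell+1)n-1}\pi_3\Big(\frac{k+\kappa}n\Big)\right].
\]

\begin{lemma}\label{lem:sum}
Let $\kappa=\Delta n-d\ge0$ and $m>3d$. If an allocation of $[m]$ is an $\ell$-out-of-$d$ MMS allocation for all ordered valuations, then $R_n(\kappa)\le m/(m-3d)$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:necessary} to each bundle $A_i$, and denote the resulting numbers by $q_{i,j}$, $u_i$ and $\tau_i$. Put $t_{i,j}=(q_{i,j}+\kappa)/n$. Then $t_{i,1},\dots,t_{i,\ell}$, $u_i/n$ and $\tau_i/n$ satisfy the hypothesis of Lemma \ref{lem:price}. Also $\lambda u_i/n=\pi_3(t_{i,\ell+1})$, and $\pi_3(t_{i,j})=0$ for $j\le\ell$. Hence
\[
\frac{n|A_i|}{m-3d}=\frac n{\tau_i}\ge\pi_1(t_{i,1})+\sum_{j=1}^\ell\pi_2(t_{i,j})+\sum_{j=1}^{\ell+1}\pi_3(t_{i,j}).
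\]
Sum this over $i$. The bundles are disjoint, so the $q_{i,j}$ are distinct non-negative integers. The prices are non-decreasing, so the right-hand sides add up to at least $nR_n(\kappa)$. The left-hand sides add up to at most $nm/(m-3d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Here $\kappa=\Delta n-d\ge1$, so $R_n(\kappa)\ge R_n(1)$. The three terms of $R_n(1)$ are right Riemann sums for the integrals in \eqref{eq:total}. The integrands are non-decreasing, and $\pi_1$ is strictly increasing near $0$. So $R_n(1)>1$. For large $m$ we have $m/(m-3d)<R_n(1)$, and the theorem follows from Lemma \ref{lem:sum}.
\end{proof}

\begin{remark}[Round robin]
Round robin guarantees the $\ell$-out-of-$d$ MMS for $d=(\ell+1)n-1$, by Lemma \ref{lem:sufficient} with $u=0$ and $\tau=n$. It does so for no smaller $d$: apply Lemma \ref{lem:necessary} to the last agent, with $j=\ell$ and $m\to\infty$. If $\ell\ge n^2$, then $(1-\sigma_\ell)n\le1$ by Lemma \ref{lem:sigma}, and Theorem \ref{thm:lower} gives $d^*(n,\ell)=(\ell+1)n-1$.
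\end{remark}

\section{The Exact Value for Almost All $n$}\label{sec:nearest}

Theorems \ref{thm:upper} and \ref{thm:lower} leave two candidates for $d^*(n,\ell)$. Using the offset $\kappa$, we can almost always tell which one is correct.

\begin{theorem}\label{thm:nearest}
Fix $\ell\ge1$ and $\varepsilon>0$. For all sufficiently large $n$,
\[
|d^*(n,\ell)-(\ell+\sigma_\ell)n|\le\tfrac12+\varepsilon.
\]
Moreover, $d^*(n,\ell)$ is the integer nearest to $(\ell+\sigma_\ell)n$ for a set of $n$ of natural density one.
\end{theorem}

Let $d=\floor{\Delta n}$ and $\kappa=\Delta n-d$. We know that $d^*(n,\ell)\in\{d,d+1\}$. For large $n$, we show that it equals $d+1$ if $\kappa\ge\frac12+\varepsilon$, and $d$ if $\kappa\le\frac12-\varepsilon$. This gives the first claim. Implied constants in this section may depend on $\ell$ and $\varepsilon$.

Both parts use the following estimate. If $a$ is a fixed positive integer and $f$ is continuous and piecewise $C^2$ on $[0,a]$, then, uniformly in $\kappa\in[0,1]$,
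\begin{equation}\label{eq:riemann}
\sum_{k=0}^{an-1}f\Big(\frac{k+\kappa}n\Big)=n\int_0^af+\Big(\kappa-\frac12\Big)\big(f(a)-f(0)\big)+O(1/n).
\end{equation}
To see this, replace $f$ by its linear interpolation at the multiples of $1/n$, for which the formula is exact. The replacement changes $f$ by $O(1/n)$ on the $O(1)$ cells that contain a breakpoint, and by $O(1/n^2)$ on all others.

\subsection{The Case $\kappa\ge\frac12+\varepsilon$}

The prices are non-decreasing and $\pi_1(1)>\pi_1(0)$. By \eqref{eq:total} and \eqref{eq:riemann}, $R_n(\kappa)>1$ for large $n$. Lemma \ref{lem:sum}, with $m$ large, shows that $d^*(n,\ell)>d$.

\subsection{The Case $\kappa\le\frac12-\varepsilon$}

Run Algorithm \ref{alg:main} with these $d$ and $\kappa$, so that $s=\sigma$. We verify \eqref{eq:count} for large $n$.

For $y<\sigma$, $Q(y)$ counts the agents with $i\ge n(\delta-y)+1-\kappa$. So $Q(y)\le n(\sigma+y)+\kappa$, which suffices since $\kappa<\frac12$.

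Suppose that \eqref{eq:count} fails for infinitely many $n$ of this case, at points $y=y_n\ge\sigma$. In particular, $Q(y)>n(\sigma+y)$. By \eqref{eq:riemann} with $f=1/T$, there is a constant $\eta>0$ such that, for large $n$,
\begin{equation}\label{eq:rate}
\sum_{i=1}^n\frac1{T(x_i)}\le n-\eta.
\end{equation}
As $c(x,y)\le1+y/T(x)$, we get $Q(y)\le n+(n-\eta)y$. Therefore $y_n\le n/\eta$. Passing to a subsequence, we may assume that $y_n$ either converges or tends to infinity.

\paragraph{Case \#1: $y_n\to y^*<\infty$.}
Since $c(\cdot,y)$ is monotone, $|Q(y)/n-D(y)|\le c(1,y)/n$, which tends to $0$ along the subsequence. The function $D$ is continuous for $y>0$, because each equation $U(x)+kT(x)=y$ then has at most one solution $x$. Hence $D(y^*)\ge\sigma+y^*$. This contradicts the strict inequality in Lemma \ref{lem:demand}.

\paragraph{Case \#2: $y_n\to\infty$.}
We use van der Corput's second derivative test (Graham \& Kolesnik, 1991, Theorem 2.2). It states that if a real $C^2$ function $f$ satisfies $\rho\le|f''|\le C\rho$ on an interval of length at most $n$, where $\rho>0$, then the sum of $\exp(2\pi\sqrt{-1}\,f(i))$ over the integers $i$ in that interval is $O_C(n\rho^{1/2}+\rho^{-1/2})$.

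Fix an integer $b\ge1$ and take $f(t)=by/T((t-1+\kappa)/n)$. On each of $[\delta,\sigma]$ and $[\sigma,1]$, the period $T$ is affine with non-zero slope, so $f''$ has order $y/n^2$ on the corresponding range of $t$. The exponential sum over the agents with $x_i\ge\delta$ is thus $O_b(\sqrt y+n/\sqrt y)$. This is $o(n)$, since $y\to\infty$ and $y\le n/\eta$.

By Weyl's criterion, the numbers $y/T(x_i)$ of these $\sigma n+O(1)$ agents become equidistributed modulo $1$. For these agents $c(x_i,y)=1+\floor{y/T(x_i)}$, so
\[
\sum_{i:\,x_i\ge\delta}\Big(c(x_i,y)-\frac y{T(x_i)}\Big)=\frac{\sigma n}2+o(n).
\]
For the other agents, let $\alpha$ be the fractional part of $y/\gamma$. By \eqref{eq:delayed},
\[
\sum_{i:\,x_i<\delta}\Big(c(x_i,y)-\frac y{T(x_i)}\Big)=n\big(\min(\alpha\gamma,\delta)-\alpha\delta\big)+O(1).
\]
The coefficient of $n$ is largest at $\alpha=\delta/\gamma$. Since $\gamma\le2\sigma$, it is at most
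\[
\delta-\frac{\delta^2}{2\sigma}=\frac\sigma2-\frac{(\sigma-\delta)^2}{2\sigma}<\frac\sigma2.
\]
Adding the two sums and using \eqref{eq:rate} gives $Q(y)<n(\sigma+y)$ for large $n$, a contradiction.

So \eqref{eq:count} holds for large $n$, and Lemma \ref{lem:count} gives $d^*(n,\ell)=d$.

\subsection{Density}

Equation \eqref{eq:sigma} can be written as $\gamma^\ell/\sigma=\exp(1-\delta/\gamma)$. If $\sigma$ were rational, the exponential of a non-zero rational number would be rational, which is impossible. So $\Delta$ is irrational, and $\Delta n$ is equidistributed modulo $1$.

By the two preceding subsections, $d^*(n,\ell)$ is the nearest integer to $\Delta n$ for all large $n$ with $|\kappa-\frac12|\ge\varepsilon$. The exceptions therefore have upper density at most $2\varepsilon$, for every $\varepsilon>0$. This completes the proof of Theorem \ref{thm:nearest}. \qed

\section{Future Directions}

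Our results do not decide between the floor and the ceiling for every pair $(n,\ell)$. Theorem \ref{thm:nearest} is silent when $n$ is small, or when the fractional part of $\sigma_\ell n$ is very close to $\frac12$. Is the number of exceptions to the nearest-integer rule finite for each $\ell$?

The lower bound uses many goods. It would be useful to know the optimal $d$ when $m$ is a small multiple of $n$, as in a sports draft.

Finally, for $\ell=1$ the optimal ratio $d/n$ tends to $1+\sigma_1$ with rankings and to $1$ with full information. How fast does it fall if each agent, besides giving her ranking, answers a few comparisons between bundles?

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{3pt}

\noindent\hspace*{-1.5em}Aigner-Horev, E., \& Segal-Halevi, E. (2022). Envy-free matchings in bipartite graphs and their applications to fair division. \emph{Information Sciences}, 587, 164--187.

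Akrami, H., Garg, J., Sharma, E., \& Taki, S. (2024). Improving approximation guarantees for maximin share. In \emph{Proceedings of EC}. arXiv:2307.12916.

Amanatidis, G., Birmpas, G., \& Markakis, E. (2016). On truthful mechanisms for maximin share allocations. In \emph{Proceedings of IJCAI}, 31--37.

Aziz, H., Gaspers, S., Mackenzie, S., \& Walsh, T. (2015). Fair assignment of indivisible objects under ordinal preferences. \emph{Artificial Intelligence}, 227, 71--92.

Aziz, H., Li, B., \& Wu, X. (2020). Approximate and strategyproof maximin share allocation of chores with ordinal preferences. arXiv:2012.13884.

Babaioff, M., Feige, U., \& Manaker Morag, N. (2026). Truthful-in-expectation mechanisms for MMS approximation. arXiv:2604.27211.

Babaioff, M., Nisan, N., \& Talgam-Cohen, I. (2021). Competitive equilibrium with indivisible goods and generic budgets. \emph{Mathematics of Operations Research}, 46(1), 382--403.

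Bouveret, S., \& Lema\^itre, M. (2016). Characterizing conflicts in fair division of indivisible goods using a scale of criteria. \emph{Autonomous Agents and Multi-Agent Systems}, 30(2), 259--290.

Budish, E. (2011). The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6), 1061--1103.

Ezra, T., \& Garbuz, T. (2026). Fair share allocations for almost all agents. arXiv:2609.33234.

Feige, U., \& Grinberg, V. (2026). Almost-MMS allocations with small agent redundancy. arXiv:2611.05360.

Feige, U., \& Huang, X. (2023). On picking sequences for chores. In \emph{Proceedings of EC}.

Graham, S. W., \& Kolesnik, G. (1991). \emph{Van der Corput's Method of Exponential Sums}. Cambridge University Press.

Halpern, D., \& Shah, N. (2021). Fair and efficient resource allocation with partial information. In \emph{Proceedings of IJCAI}, 224--230.

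Hosseini, H., \& Searns, A. (2021). Guaranteeing maximin shares: Some agents left behind. In \emph{Proceedings of IJCAI}, 238--244.

Hosseini, H., Searns, A., \& Segal-Halevi, E. (2022). Ordinal maximin share approximation for goods. \emph{Journal of Artificial Intelligence Research}, 74. arXiv:2109.01925.

Johnson, D. S. (1973). \emph{Near-optimal bin packing algorithms}. Ph.D. thesis, Massachusetts Institute of Technology.

Kurokawa, D., Procaccia, A. D., \& Wang, J. (2018). Fair enough: Guaranteeing approximate maximin shares. \emph{Journal of the ACM}, 65(2), 8.

Segal-Halevi, E., \& Suksompong, W. (2019). Democratic fair allocation of indivisible goods. \emph{Artificial Intelligence}, 277. arXiv:1709.02564.

\endgroup
\end{document}
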